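# When stationary SOR acceleration needs an augmented system: Young's Property A and Yu's Property A

Claude

*Autonomous unpublished manuscript*

**Keywords:** Augmented systems; SOR method; Property A; Hyperfinite graphs; Convergence.

**Abstract.** SOR-like methods for an augmented system solve its Schur complement equation at the square-root rate, but they iterate on at least twice as many unknowns as that equation has. We determine when a stationary local method needs the extra unknowns. Consider a class of graphs of bounded degree that is closed under subgraphs. If the class is hyperfinite, that is, has Yu's Property A, then every symmetric positive definite matrix of bounded range on its graphs acquires Young's Property A after a change of basis of bounded range. SOR in this basis halves the error in $O(\sqrt\kappa)$ sweeps of linear cost, with no auxiliary unknowns, where $\kappa$ is the condition number. This covers shape-regular finite element meshes in any fixed dimension. If the class is not hyperfinite, then for every $\theta<1$ there are $n\times n$ matrices of bounded range on which every energy-stable, local, stationary method with at most $\theta n$ auxiliary unknowns needs $\Omega(\kappa)$ steps.

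## 1. Introduction

Consider the augmented system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1}$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite (SPD) and $B\in\mathbb R^{m\times n}$ of rank $n$. Such systems arise from mixed finite elements, least squares and constrained optimization. Eliminating $x$ gives

$$Sy=c,\tag{2}$$

where $S=B^TA^{-1}B$. Every SPD matrix arises in this way. We write $\kappa=\kappa(S)$ for the spectral condition number, $y^*=S^{-1}c$, and $\|y\|_S=(y^TSy)^{1/2}$.

Many stationary methods have been designed for (1). Golub et al. [2] introduced the SOR-like method, Bai et al. [3] the GSOR method, and Wu et al. [4] the MSSOR method. Louka and Missirlis [5] compared variants with more parameters. Sun and Wang [1] added a parameter $\alpha$ to MSSOR and asked for its best value. In their eigenvalue relation [1, Theorem 1], $\alpha$ occurs only in a scalar that can be absorbed into the preconditioner $Q$ of $S$. With $\omega=2/(1+\sqrt\kappa)$ and $Q$ a suitable multiple of $I$, the relation gives the GSOR factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

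Thus the square root comes from the two-block form of (1), which carries $m\ge n$ unknowns in addition to those of (2). The underlying question is whether a stationary method can obtain the square root without them.

Positive answers are known for special matrices. Young [6] treated matrices with *Property A*, which after a symmetric permutation have a $2\times2$ block form whose diagonal blocks are diagonal. Kahan [7] treated Stieltjes matrices, and Adams et al. [8] the nine-point Laplacian. Block SOR [9] extends Young's theory, but uses exact solves on whole lines or planes of a mesh. For general SPD matrices, SOR bounds such as those of Oswald and Zhou [10] are linear in $\kappa$. Golub and Varga [11] restore Property A by doubling the system, which is again an augmentation.

We show that for local methods the answer depends on the geometry of the graph. Throughout, $\mathcal G$ is a class of finite graphs of degree at most $d$, closed under taking subgraphs. A matrix indexed by the vertices of $G\in\mathcal G$ has *range* $r$ if its $(u,v)$ entry vanishes whenever $\operatorname{dist}(u,v)>r$. The class is *hyperfinite* if for every $\eta>0$ there is a $K$ such that every $G\in\mathcal G$ can be broken into components of at most $K$ vertices by deleting at most $\eta|V(G)|$ vertices.

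Separator theorems show that planar graphs [12] and subgraphs of shape-regular simplicial meshes of fixed dimension [13] form hyperfinite classes. For our classes, hyperfiniteness is equivalent to the Property A that Yu [14] introduced in coarse geometry [15, 16]. Only the definition above is used in the proofs.

Our main result, Theorem 4, connects these two unrelated notions. The class has Yu's Property A if and only if every SPD matrix of bounded range on it has Young's Property A in a basis of bounded range. In that case SOR attains the square-root rate with no auxiliary unknowns. Otherwise, a stable local stationary method needs essentially $n$ auxiliary unknowns to improve on the order $\kappa$ in the worst case. To our knowledge, both directions are new.

Section 2 constructs the method. Section 3 proves its convergence and the converse. Section 4 gives an example on each side.

## 2. Algorithm of the SOR method in a local basis

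Let $\nu(\ell)=1+d+\dots+d^\ell$, which bounds the size of a ball of radius $\ell$. Let $\mathcal N_\ell(U)$ be the set of vertices within distance $\ell$ of $U$. In this section $\mathcal G$ is hyperfinite, $r\ge1$ is fixed, and $\nu=\nu(r)$.

The idea is to eliminate the interiors of small patches, as in static condensation, and to use the eliminated directions to make the remaining basis vectors orthogonal.

**Lemma 1.** There is a $K$, depending only on $\mathcal G$ and $r$, such that the vertices of each $G\in\mathcal G$ can be partitioned into patches $P_i$ and possibly empty sets $\Gamma_i$ with the following properties:

1. $|P_i|\le K$ and $\operatorname{diam}P_i\le K$;
2. $\operatorname{dist}(P_i,P_j)>r$ for $i\ne j$;
3. $\Gamma_i\subset\mathcal N_r(P_i)$ and $\nu|\Gamma_i|\le|P_i|$.

**Proof.** Take $K$ from the definition of hyperfiniteness with $\eta=1/(2\nu^4)$. Let $U$ be a nonempty set of vertices, and for $P\subset U$ put $\partial P=(U\setminus P)\cap\mathcal N_r(P)$.

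The subgraph induced on $\mathcal N_r(U)$ has at most $\nu|U|$ vertices. Delete from it a set $Z$ with $|Z|\le\eta\nu|U|$, leaving components of at most $K$ vertices. The set $U_0=U\cap\mathcal N_r(Z)$ satisfies $|U_0|\le|U|/(2\nu^2)$.

The components divide $U\setminus U_0$ into pieces $P$ satisfying property 1. If two vertices of $U\setminus U_0$ are within distance $r$, a shortest path between them stays in $\mathcal N_r(U)$ and avoids $Z$, so they belong to the same piece. Hence $\partial P\subset U_0$ for every piece, and

$$\sum_P|\partial P|\le\nu|U_0|\le\frac{|U|}{2\nu}\le\frac1\nu\sum_P|P|.$$

Some nonempty piece therefore has $\nu|\partial P|\le|P|$.

Start with $U=V(G)$. Choose such a piece $P_1$, put $\Gamma_1=\partial P_1$, remove both from $U$, and repeat until $U$ is empty. Property 2 holds because all remaining vertices within distance $r$ of a patch are removed with it. ■

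Let $S=(s_{uv})$ be SPD of range $r$, and put $\Lambda=\max_u\sum_v|s_{uv}|$. Order $P=\bigcup P_i$ before $\Gamma=\bigcup\Gamma_i$. By property 2, $S_{PP}$ is block diagonal with one block per patch. Write

$$S_{PP}=L^TL,\qquad \Sigma=S_{\Gamma\Gamma}-S_{\Gamma P}S_{PP}^{-1}S_{P\Gamma},$$

with $L$ block diagonal as well. Then

$$\Lambda I-\Sigma=(\Lambda I-S_{\Gamma\Gamma})+\sum_iS_{\Gamma P_i}S_{P_iP_i}^{-1}S_{P_i\Gamma}.\tag{3}$$

We write (3) as a sum of terms $ff^T$ and assign each term to a vertex of $\Gamma$.

The first matrix on the right is diagonally dominant, so

$$\Lambda I-S_{\Gamma\Gamma}=\sum_{u<v}|s_{uv}|\,\bigl(e_u-\operatorname{sgn}(s_{uv})e_v\bigr)\bigl(e_u-\operatorname{sgn}(s_{uv})e_v\bigr)^T+\sum_va_ve_ve_v^T,$$

where $u,v\in\Gamma$ and $a_v\ge0$. Assign each nonzero term to $v$.

The $i$th matrix in the sum in (3) is positive semidefinite and supported on $\Gamma\cap\mathcal N_r(P_i)$. It is therefore a sum of $|\Gamma\cap\mathcal N_r(P_i)|$ terms $ff^T$ supported there. Assign one of them to each vertex of that set.

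A vertex $v\in\Gamma$ receives at most one term for itself, one for each other vertex of $\Gamma$ within distance $r$, and one for each patch within distance $r$. This makes at most $\nu$ terms, all supported within distance $K+2r$ of $v$.

By property 3, we can label the terms assigned to $\Gamma_i$ by distinct vertices of $P_i$. Place each $f^T$ in the row given by its label, and fill unused rows with zeros. We obtain a matrix $F\in\mathbb R^{P\times\Gamma}$ of range $2K+3r$ with

$$F^TF=\Lambda I-\Sigma.\tag{4}$$

Put $C=\Lambda^{-1/2}F$ and

$$W=(W_1,\ W_2)=\begin{pmatrix}L^{-1}&L^{-1}C-\Lambda^{-1/2}S_{PP}^{-1}S_{P\Gamma}\\0&\Lambda^{-1/2}I\end{pmatrix}.\tag{5}$$

The method is SOR in the basis formed by the columns of $W$. Given $y^{(0)}$ and $0<\omega<2$, compute for $k=0,1,2,\dots$

$$\begin{cases}y^{(k+\frac12)}=y^{(k)}+\omega W_1W_1^T\bigl(c-Sy^{(k)}\bigr),\\[2pt] y^{(k+1)}=y^{(k+\frac12)}+\omega W_2W_2^T\bigl(c-Sy^{(k+\frac12)}\bigr).\end{cases}\tag{6}$$

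## 3. Convergence analysis

**Theorem 1.** Let $\mathcal G$ be hyperfinite, let $S$ be SPD of range $r$ on $G\in\mathcal G$, and put $\delta=(\lambda_{\min}(S)/\Lambda)^{1/2}$. Then $W$ and $W^{-1}$ have range $3K+3r$, and

$$W^TSW=\begin{pmatrix}I&C\\C^T&I\end{pmatrix},\qquad\|C\|_2^2\le1-\delta^2.\tag{7}$$

In particular, $W^TSW$ has Young's Property A. Moreover, $\nu(r)^{-1/4}\kappa^{-1/2}\le\delta\le1$.

**Proof.** We have

$$W=\begin{pmatrix}I&-S_{PP}^{-1}S_{P\Gamma}\\0&I\end{pmatrix}\begin{pmatrix}L^{-1}&0\\0&\Lambda^{-1/2}I\end{pmatrix}\begin{pmatrix}I&C\\0&I\end{pmatrix}.$$

Congruence by the first two factors takes $S$ to $\operatorname{diag}(I,\Sigma/\Lambda)$. Congruence by the third gives the block form in (7), since $C^TC+\Sigma/\Lambda=I$ by (4).

The matrix $\Sigma^{-1}$ is a principal submatrix of $S^{-1}$. Hence $\lambda_{\min}(\Sigma)\ge\lambda_{\min}(S)$, which gives the bound on $C$. The ranges follow from (5) and

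$$W^{-1}=\begin{pmatrix}L&L^{-T}S_{P\Gamma}-F\\0&\Lambda^{1/2}I\end{pmatrix}.$$

Finally, each row of $S$ has at most $\nu(r)$ nonzero entries, so $\lambda_{\max}(S)\le\Lambda\le\nu(r)^{1/2}\lambda_{\max}(S)$. ■

**Remark 1.** By (7), the columns of each $W_i$ are $S$-orthonormal. Each half-step of (6) is therefore a sequence of updates $y\leftarrow y+\omega ww^T(c-Sy)$, one for each column $w$, in any order. An update touches a bounded number of unknowns, so a sweep takes $O(n)$ operations and can be done in place.

The spectral radius in the next lemma is Young's [6]. We include a proof because we also need the norm bound.

**Lemma 2.** Let $S$ be SPD, and let a square matrix $W=(W_1,W_2)$ satisfy (7) with $0<\delta\le1$. Take $\omega=2/(1+\delta)$ and $\rho=\omega-1=(1-\delta)/(1+\delta)$. Then the iteration matrix $\mathcal L$ of (6) has spectral radius $\rho$, and

$$\|\mathcal L\|_S\le1,\qquad\|\mathcal L^k\|_S\le\rho^k+k(1-\rho^2)\rho^{k-1}\quad(k\ge1).\tag{8}$$

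**Proof.** The matrices $\Pi_i=W_iW_i^TS$ are $S$-orthogonal projections, and $\mathcal L=(I-\omega\Pi_2)(I-\omega\Pi_1)$. Thus $\|\mathcal L\|_S\le1$.

A singular value decomposition of $C$ splits $\mathbb R^n$ into $S$-orthogonal lines and planes that are invariant under both projections. On each line, $\mathcal L=1-\omega=-\rho$. On the plane belonging to a singular value $s$, the determinant of $\mathcal L$ is $\rho^2$ and its trace is $-2\rho+\omega^2s^2$. Since $\omega^2s^2\le\omega^2(1-\delta^2)=4\rho$, both eigenvalues have modulus $\rho$.

Let $t$ be the off-diagonal entry of a Schur form of $\mathcal L$ on this plane, and let $s_1\ge s_2$ be the singular values of that form. From $s_1s_2=\rho^2$, $s_1^2+s_2^2=2\rho^2+|t|^2$ and $s_1\le1$, we get $|t|=s_1-s_2\le1-\rho^2$. Taking powers of the Schur form gives (8). ■

**Theorem 2.** Under the assumptions of Theorem 1, method (6) with $\omega=2/(1+\delta)$ has spectral radius

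$$\rho=\frac{\sqrt\Lambda-\sqrt{\lambda_{\min}(S)}}{\sqrt\Lambda+\sqrt{\lambda_{\min}(S)}}.$$

The error $\|y^{(k)}-y^*\|_S$ never increases, and it is halved within $2\nu(r)^{1/4}\sqrt\kappa+2$ sweeps.

**Proof.** Apply Theorem 1 and Lemma 2. We have $\rho\le e^{-2\delta}$ and $1-\rho^2\le4\delta$. For $k=\lceil2/\delta\rceil+1$, (8) gives

$$\|\mathcal L^k\|_S\le(1+4\delta k)e^{-4}\le17e^{-4}<\tfrac12.\qquad ■$$

Thus SOR attains the Chebyshev factor of the interval $[\lambda_{\min}(S),\Lambda]$, whatever the signs of the entries. The method also applies to (1) itself, even when the Schur complement is dense.

**Corollary 1.** Let $\mathcal G$ be hyperfinite, and let the coefficient matrix of (1) have range $r$ on $G\in\mathcal G$. Then (1) can be solved by a one-step stationary iteration of bounded range, without global solves with $A$, whose spectral radius is at most

$$1-\nu(2r)^{-1/4}\bigl(10\,\kappa(A)\,\kappa(B^TB)\bigr)^{-1/2}.$$

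**Proof.** Scale the two blocks so that $\|A\|_2=\|B\|_2=1$, and call the coefficient matrix $\mathcal A$. Put $a_+=1/\kappa(A)$ and $a_-=1/(2\kappa(B^TB))$.

By the bounds of Rusten and Winther [17], the positive eigenvalues of $\mathcal A$ lie in $[\lambda_{\min}(A),\frac12(1+\sqrt5)]$, and the negative ones lie in $[-1,\frac12(1-\sqrt{1+4\sigma_{\min}(B)^2})]$. The spectrum is therefore contained in $[-1,-a_-]\cup[a_+,2]$.

Multiply (1) by $\mathcal A+(a_--a_+)I$. The new coefficient matrix is symmetric, has range $2r$, and has its eigenvalues in $[a_-a_+,5]$. Apply Theorem 2 to it and use $\rho\le1-\delta$. ■

The order $\sqrt{\kappa(A)\kappa(B^TB)}$ agrees with the lower bound for first-order methods in [18, Theorem 4.2].

We now turn to the converse. A *stationary method with $m$ auxiliary unknowns* for (2) is an iteration

$$\begin{pmatrix}y^{(k+1)}\\x^{(k+1)}\end{pmatrix}=T\begin{pmatrix}y^{(k)}\\x^{(k)}\end{pmatrix}+\begin{pmatrix}H_1\\H_2\end{pmatrix}c,\qquad x^{(k)}\in\mathbb R^m.\tag{9}$$

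The matrices $T,H_1,H_2$ may depend on $S$ in any way. The methods of [1–5], applied to (1) with $b=0$ and $q=-c$, have this form. We use three definitions.

- The method has *range $R$* if $H_1$ has range $R$. No locality of $T$ or $H_2$ is required.
- It is *$M$-stable* if $\|y^{(k)}\|_S\le M(\|y^{(0)}\|_S+\|y^*\|_S)$ for all $k$, $c$ and $y^{(0)}$, whenever $x^{(0)}=0$.
- It *halves the error in $k$ steps* if, started from zero, it gives $\|y^{(k)}-y^*\|_S\le\frac12\|y^*\|_S$ for every $c$.

A method whose energy error never exceeds the initial one is $2$-stable.

The next lemma produces a matrix that has a very large kernel but is injective on every small ball. Obtaining local injectivity from expansion and generic coefficients is the idea of Bartholdi's construction for nonamenable groups [19]. We need a uniform version on finite graphs.

**Lemma 3.** Suppose that $\mathcal G$ is not hyperfinite, and let $0<\gamma<1$. There is an $r$ with the following property. For every $\ell$ there is $\sigma=\sigma(d,r,\ell)>0$ such that graphs in $\mathcal G$ with arbitrarily many vertices $n$ carry a matrix $N\in\mathbb R^{p\times n}$ for which $p\le\gamma n$, $\|N\|_2=1$, $N^TN$ has range $r$, and

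$$\|Ny\|_2\ge\sigma\|y\|_2\quad\text{whenever $y$ is supported in a ball of radius }\ell.\tag{10}$$

**Proof.** Let $\eta>0$ be a number for which the definition of hyperfiniteness fails. We claim that for every $K$ some nonempty $G\in\mathcal G$ satisfies

$$|\mathcal N_1(J)|\ge(1+\eta)|J|\quad\text{for all vertex sets $J$ with }|J|\le K.\tag{11}$$

Otherwise, in any graph of $\mathcal G$ we could repeatedly set aside a set $J$ violating (11) in the remaining graph, and delete its fewer than $\eta|J|$ outside neighbours. This would delete at most a fraction $\eta$ of the vertices and leave components of at most $K$ vertices, contrary to the choice of $\eta$.

Choose integers $s,t\ge1$ with $(1+\eta)^s\ge1/\gamma$ and $(1+\eta)^t\ge\nu(2s)$, and put $r=2(t+2s)$. Given $\ell$, take any $K\ge\max\{\nu(s),\nu(t)\nu(\ell)\}$ and a graph satisfying (11). It has $n>K$ vertices.

Let $X$ be a maximal set of vertices with pairwise distances greater than $2s$. The balls of radius $s$ about its points are disjoint, and by (11) each has at least $1/\gamma$ vertices. Hence $p=|X|\le\gamma n$. Index the rows of $N$ by $X$, and allow the entry $(u,v)$ to be nonzero when $\operatorname{dist}(u,v)\le r/2$. Then $N^TN$ has range $r$.

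Let $|J|\le\nu(\ell)$. By (11), $|\mathcal N_t(J)|\ge\nu(2s)|J|$. Every vertex is within distance $2s$ of $X$, and a point of $X$ is within distance $2s$ of at most $\nu(2s)$ vertices. So at least $|J|$ rows have an allowed entry in the columns $J$. By Hall's theorem, the columns of any ball of radius $\ell$ can be matched to distinct rows through allowed entries.

Colour the vertices with $\nu(2\ell+r)$ colours so that distinct vertices within distance $2\ell+r$ have different colours. Fix algebraically independent numbers $\tau_{ij}\in(0,1)$, one for each ordered pair of colours. Give an allowed entry $(u,v)$ the value $\tau_{ij}$, where $i$ and $j$ are the colours of $u$ and $v$.

In the columns of a ball of radius $\ell$, the nonzero entries are distinct numbers $\tau_{ij}$. The minor selected by the matching is a nonzero integer polynomial in these numbers, so the columns are independent. Up to permutations and zero rows, only finitely many such submatrices can occur, whatever the graph. Their smallest singular values are therefore bounded below in terms of $d,r,\ell$. The whole matrix has norm at most $\nu(r)$, and dividing by its norm gives $N$. ■

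**Theorem 3.** Suppose that $\mathcal G$ is not hyperfinite. Let $0\le\theta<1$ and $0<\gamma<(1-\theta)/2$. There is an $r$ such that for every $R$ there is a constant $C_0$ with the following property. For every $\kappa\ge2$, graphs in $\mathcal G$ with arbitrarily many vertices $n$ carry an SPD matrix $S$ of range $r$ and condition number $\kappa$ for which these statements hold, for all $M\ge1$.

(a) If $\kappa>C_0$, there is no nonsingular $W$ of range $R$ such that $W^TSW$ has Young's Property A.

(b) For every $M$-stable method (9) of range $R$ with $m\le\theta n$, there is $c\ne0$ such that, starting from zero,

$$\|y^{(k)}-y^*\|_S\ge\Bigl(1-\frac{C_0M^2k}{\kappa}\Bigr)\|y^*\|_S\quad\text{for all }k.$$

(c) Let a method (9) with $m\le\theta n$ have spectral radius $\rho(T)<1$ and converge to $y^*$ for every $c$. Suppose that one step is computed by at most $Mn$ scalar operations $z\leftarrow az'+a'z''$, with constants $|a|,|a'|\le M$. Then, with no assumption of locality or stability,

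$$1-\rho(T)\le4(2M)^{M+1}\kappa^{-\beta},\qquad\beta=\frac{1-\gamma}{1+\theta}>\frac12.$$

**Proof.** Apply Lemma 3 with $\ell=3R+r$, and put

$$S=N^TN+\varepsilon I,\qquad\varepsilon=\frac1{\kappa-1}\le\frac2\kappa,\qquad C_0=\frac{2\nu(R)^2}{\sigma^2}.$$

Then $\kappa(S)=\kappa$. On $\ker N$ we have $S=\varepsilon I$. By (10), $\|y\|_2\le\sigma^{-1}\|y\|_S$ for $y$ supported in a ball of radius $\ell$.

*Part (a).* Suppose that $W$ exists. After normalization, at least $n/2>p$ of its columns are $S$-orthonormal. Let them form $W_1$. The entries of $W_1$ are at most $1/\sigma$ in modulus, so $\|W_1\|_2\le\nu(R)/\sigma$. There is a unit vector $z$ with $NW_1z=0$, and hence

$$1=\|W_1z\|_S^2=\varepsilon\|W_1z\|_2^2\le C_0/\kappa.$$

This contradicts $\kappa>C_0$.

*Part (b).* We first bound $H_1$. Fix a vertex $v$, and let $J$ be the ball of radius $2R$ about $v$. Let $z$ be supported on $J$ with $S_{JJ}z_J=e_v$. Then $\|z\|_S^2=e_v^TS_{JJ}^{-1}e_v\le\sigma^{-2}$.

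Run the method from zero with right-hand side $Sz$. The first iterate $H_1Sz$ is supported in the ball of radius $3R+r$ about $v$. Stability therefore gives

$$\|H_1Sz\|_2\le\sigma^{-1}\|H_1Sz\|_S\le M\sigma^{-2}.$$

If $\operatorname{dist}(u,v)\le R$, then row $u$ of $H_1$ is supported in $J$, where $Sz$ agrees with $e_v$. Hence $(H_1Sz)_u=(H_1)_{uv}$. All entries of $H_1$ are thus at most $M\sigma^{-2}$ in modulus, and

$$\|H_1\|_2\le\nu(R)M\sigma^{-2}.\tag{12}$$

Since $2p+m<n$, there is $y^*\ne0$ with

$$Ny^*=0,\qquad NH_1y^*=0,\qquad H_2y^*=0.$$

Take $c=Sy^*=\varepsilon y^*$ and put $h=H_1c$. Both $h$ and $y^*$ lie in $\ker N$, so $\|h\|_S\le\varepsilon\|H_1\|_2\|y^*\|_S$. Starting from zero,

$$\begin{pmatrix}y^{(k)}\\x^{(k)}\end{pmatrix}=\sum_{j=0}^{k-1}T^j\begin{pmatrix}h\\0\end{pmatrix}.$$

The $j$th term is the $j$th iterate of the method with zero right-hand side and initial vector $(h,0)$. By stability, its $y$-part has $S$-norm at most $M\|h\|_S$. Together with (12), this gives

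$$\|y^{(k)}\|_S\le kM\varepsilon\|H_1\|_2\|y^*\|_S\le\frac{C_0M^2k}{\kappa}\|y^*\|_S,$$

and (b) follows from the triangle inequality.

*Part (c).* Put $H=\binom{H_1}{H_2}$ and $E=\binom0{I_m}$. The fixed point of (9) is $(S^{-1}c,Yc)$ for some matrix $Y$. Therefore

$$(I-T)\begin{pmatrix}S^{-1}&0\\Y&I\end{pmatrix}=\bigl(H,\ (I-T)E\bigr).\tag{13}$$

The map $(c,x)\mapsto Hc+(T-I)Ex$ is computed by one step with $y=0$, followed by $m$ subtractions. We apply Morgenstern's argument [20] to this computation. Consider the largest modulus of a determinant formed from $n+m$ of the linear forms available so far. It is initially $1$, and by multilinearity each operation multiplies it by at most $2M$. So the determinant of the right side of (13) has modulus at most $(2M)^{(M+1)n}$.

At least $n-p$ eigenvalues of $S$ equal $\varepsilon\le1$, and the others are at most $2$. Hence

$$(1-\rho(T))^{n+m}\le|\det(I-T)|\le(2M)^{(M+1)n}\,2^n\,\varepsilon^{(1-\gamma)n}.$$

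Take the $(n+m)$th root, and use $m\le\theta n$ and $\varepsilon\le2/\kappa$. ■

Part (c) covers any cycle of boundedly many point SOR or SSOR sweeps on these matrices, in any order and with a separate bounded parameter for every update. We can now state the main result.

**Theorem 4.** Let $\mathcal G$ be a class of graphs of bounded degree that is closed under subgraphs. In the following statements, $S$ ranges over all SPD matrices of range $r$ on graphs in $\mathcal G$. The statements are equivalent.

(i) $\mathcal G$ is hyperfinite.

(ii) For every $r$ there is an $R$ such that, for each $S$, the matrix $W^TSW$ has Young's Property A for some nonsingular $W$ of range $R$.

(iii) For every $r$ there are $R$ and $C_1$ such that each $S$ has a $2$-stable stationary method of range $R$, with no auxiliary unknowns, that halves the error in at most $C_1\sqrt\kappa$ steps.

(iv) For some $\theta<1$ and every $r$, there are $R$, $M$ and a function $\varphi(\kappa)=o(\kappa)$ such that each $S$ has an $M$-stable stationary method of range $R$, with at most $\theta n$ auxiliary unknowns, that halves the error in at most $\varphi(\kappa)$ steps.

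**Proof.** Statement (i) implies (ii) by Theorem 1. It implies (iii) by Theorem 2, since (6) has the form (9) with $m=0$ and

$$H_1=\omega W_1W_1^T+\omega W_2W_2^T-\omega^2W_2W_2^TSW_1W_1^T,$$

which has bounded range. Clearly (iii) implies (iv). If (i) fails, then (ii) fails by Theorem 3(a). So does (iv), because by Theorem 3(b) halving the error requires $k\ge\kappa/(2C_0M^2)$. ■

**Remark 2.** The restriction $\theta<1$ is sharp. On any graph, the doubled system of [11] is

$$\begin{pmatrix}I&-(I-S/\Lambda)\\-(I-S/\Lambda)&I\end{pmatrix}\begin{pmatrix}y+x\\y-x\end{pmatrix}=\frac1\Lambda\begin{pmatrix}c\\c\end{pmatrix}.$$

It has the form (7) with the same $\delta$, and its solution is $y=y^*$, $x=0$. Its quadratic form is $2\|y\|_S^2/\Lambda+2x^T(2I-S/\Lambda)x$. By Lemma 2, SOR on this system is a $2$-stable local method with $m=n$ that halves the error in $O(\sqrt\kappa)$ steps. Hence the number of auxiliary unknowns per vertex needed for the square-root rate, at all ranges $r$, is $0$ if $\mathcal G$ is hyperfinite and $1$ otherwise.

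**Remark 3.** Stationarity is essential to the lower bounds as stated. They say nothing about parameters that change from step to step, as in Richardson's method with Chebyshev step lengths. Also, the cost of a sweep (6) grows with $K$, and we do not claim that (6) is faster in practice than conjugate gradients.

## 4. Examples

Both examples have at most nine nonzero entries per row, so sparsity alone does not decide the question.

**Example 1.** Let $S$ be any SPD matrix with the nine-point pattern on a square grid with coordinates $1,\dots,11a-1$. The coefficients may vary from point to point and have either sign. The pattern contains triangles, so in general $S$ does not have Young's Property A.

Let $\Gamma$ consist of the points with a coordinate divisible by $11$. The patches are $10\times10$ squares. In (3), charge to each patch

- its own terms, at most $44$ in number;
- the terms of at most $21$ vertices and $22$ edges on its upper and right separator lines;
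- the terms of at most $4$ diagonal edges around its upper right corner.

This accounts for all terms and charges at most $91\le100$ to each patch, so $F$ can be formed as in (4). Here $\Lambda\le3\lambda_{\max}(S)$. The proofs of Theorems 1 and 2 show that (6) halves the error within $2\sqrt{3\kappa}+2$ sweeps.

**Example 2.** Take a $5$-regular graph of large girth, and put one unknown on each of its $n$ edges. Let $N$ be its oriented vertex-edge incidence matrix, scaled to norm one. It has $p=2n/5$ rows. The matrix $S=N^TN+\varepsilon I$ has range $1$ on the line graph and nine nonzero entries per row. It is the Schur complement of the regularized least squares system (1) with

$$A=I,\qquad B=\begin{pmatrix}N\\\sqrt\varepsilon\,I\end{pmatrix}.$$

When the girth exceeds $\nu(\ell)$, the edges in a ball of radius $\ell$ of the line graph form a forest, so their columns are independent. Only finitely many forests occur, and (10) follows. The proof of Theorem 3 therefore applies with $r=1$, $\gamma=2/5$ and any $\theta<1/5$.

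GSOR on (1) uses $m=7n/5$ auxiliary unknowns and has the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Without auxiliary unknowns, every stable stationary method of fixed range needs $\Omega(\kappa)$ steps once the girth is large enough. Every convergent stationary method of linear cost with bounded coefficients and no auxiliary unknowns has $1-\rho(T)=O(\kappa^{-3/5})$.
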